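\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hd}{{0:k}}
\newcommand{\tl}{{k:\infty}}
\newcommand{\Noncrit}{\textit{NoncritReg}}
\newcommand{\Cond}{\textit{CondNum}}
\newcommand{\Exch}{\textit{ExchCoord}}
\newcommand{\Prior}{\textit{PriorSigns}}

\title{A short proof of benign overfitting in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overparameterized linear model can fit noisy data exactly and still predict well. \citet{TB} explained this by sharp bounds on the bias and variance of ridge regression. Their theorem allows dependent sub-Gaussian coordinates and negative regularization, provided that the regularized Gram matrix of the low-variance coordinates is well conditioned. We give a short proof of the whole theorem. The algebraic part is one contraction estimate for the dual coefficients of the estimator. The probabilistic part uses only Bernstein's inequality and a net of a low-dimensional sphere. The argument also saves a factor of the condition number in their general bound. Finally, we give a brief proof of the matching lower bounds, in which the variance bound no longer needs independent coordinates.
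\end{abstract}

\section{Introduction}

\subsection{Motivation and our contribution}

Linear regression with more parameters than observations is the basic model in which interpolating noise can be harmless. \citet{BLLT} found the mechanism: a few directions of large variance, the \emph{head}, are estimated as in classical least squares, while the remaining directions, the \emph{tail}, absorb the noise. \citet{TB} turned this picture into sharp bounds for both the bias and the variance of ridge regression. Their bounds are now a standard tool, so it is useful to have a proof that can be checked quickly.

We prove their main theorem (Theorem~\ref{th:upper} below) with the same assumptions and all of its conclusions. Two observations shorten the argument.
\begin{enumerate}
\item The ridge estimator is $X^\top w$ for a vector $w\in\R^n$ of dual coefficients. In a suitable norm, $w$ is obtained from two explicit vectors by contractions. Both the head error and the tail error can be read off from this, so there is no need to solve for either part of the estimator.
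\item To move the boundary between head and tail to its correct place, one only has to control the few columns that cross it. A concentration inequality for the operator norm of the whole tail is unnecessary.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:story} explains the idea. The results are stated in Section~\ref{sec:main}. The ingredients of the main theorem are proved in Sections~\ref{sec:spectrum} and~\ref{sec:upper}, with a routine concentration argument in Appendix~\ref{app:conc}. Section~\ref{sec:lower} and Appendix~\ref{app:norm} concern only the lower bounds. Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:conclusions} concludes.

\subsection{Related work}

The head--tail decomposition and the index $k^*$ are due to \citet{BLLT}; see \citet{BMR} for an exposition. We take from \citet{TB} the assumptions, most of the notation, and the division of the proof into an algebraic and a probabilistic part. None of their results is used without proof, and we say where we reuse one of their steps.

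The closest earlier simplification that we know of is the deterministic analysis of \citet{MKDM}, which treats signals supported on the head. \citet{LS} and \citet{GLS} give geometric proofs for non-negative regularization. Versions for kernels appear in \citet{BS} and \citet{CLKB}, and bounds of the same shape for other spectral methods in \citet{Wu} and \citet{Kim}. \citet{BS26} use a dual problem to study interpolation in general norms.

Our argument writes the head of the signal as a combination of the heads of the data points. This device is borrowed: it is the least squares dual certificate of sparse recovery \citep{Fuchs}, and it plays the role of a source condition in Tikhonov regularization \citep{EHN}.

\section{Ridge regression setup}
\label{sec:setup}

\subsection{Covariate model}

Let $p>n$, and let $X\in\R^{n\times p}$ have i.i.d.\ centered rows with covariance $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$, where $\lambda_1\ge\dots\ge\lambda_p>0$. Put $Z=X\Sigma^{-1/2}$ and call its columns $z_1,\dots,z_p\in\R^n$. Throughout, each row $z$ of $Z$ is assumed to have sub-Gaussian norm at most $\sigma_x$, that is,
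\[
\E\exp\bigl(\langle z,v\rangle^2/\sigma_x^2\bigr)\le 2\quad\text{for every unit vector } v\in\R^p .
\]
The coordinates of a row may be dependent.

\subsection{Learning procedure, bias and variance}

We observe $y=X\theta^*+\varepsilon$, where $\varepsilon$ is independent of $X$ and has i.i.d.\ centered coordinates of variance $v_\varepsilon^2$. For $\lambda\in\R$ the ridge estimator is
\[
\hat\theta(y)=X^\top A^{-1}y,\qquad A=XX^\top+\lambda I_n .
\]
Write $\|v\|_Q^2=v^\top Qv$. The excess risk $\E_\varepsilon\|\hat\theta(y)-\theta^*\|_\Sigma^2$ equals $B+v_\varepsilon^2V$, where
\[
B=\|\hat\theta(X\theta^*)-\theta^*\|_\Sigma^2,\qquad V=\|\Sigma^{1/2}X^\top A^{-1}\|_F^2 .
\]
If $A$ is singular we set $B=V=\infty$.

\subsection{Additional notation}

For $0\le k<p$, the subscript $\hd$ selects the first $k$ coordinates or columns, and $\tl$ selects the others. For $\Sigma$ they select diagonal blocks. If $k=0$, all head terms vanish. Define
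\[
A_k=X_\tl X_\tl^\top+\lambda I_n,\qquad s_k=\lambda+\sum_{i>k}\lambda_i,\qquad \rho_k=\frac{s_k}{n\lambda_{k+1}},\qquad \lambda_-=\max(0,-\lambda).
\]
Thus $A=X_\hd X_\hd^\top+A_k$ and $\E A_k=s_kI_n$. The largest and smallest eigenvalues of a symmetric $n\times n$ matrix are $\mu_1(\cdot)$ and $\mu_n(\cdot)$, and $\preceq$ is the positive semidefinite order.

\section{The story of the dual coefficients}
\label{sec:story}

Write the response as $y=X_\hd\beta+\xi$, where $\xi$ collects the noise and the signal in the tail. Let $w=A^{-1}y$, so that $\hat\theta(y)=X^\top w$. Rearranging $Aw=y$ gives
\begin{equation}
\label{eq:system}
X_\hd\bigl(\hat\theta(y)_\hd-\beta\bigr)=\xi-A_kw,\qquad \hat\theta(y)_\tl=X_\tl^\top w .
\end{equation}
A bound on $w$ therefore controls both parts of the estimator.

To see why $w$ is small, consider the ideal case $A_k=s_kI_n\succ0$, $Z_\hd^\top Z_\hd=nI_k$ and $\xi=0$. Then $\beta=X_\hd^\top u$ for a vector $u$ of length $\|\beta\|_{\Sigma_\hd^{-1}}/\sqrt n$. Hence $y=(A-s_kI_n)u$, and $w=(I_n-s_kA^{-1})u$ is no longer than $u$. By~\eqref{eq:system}, the head error has $\Sigma_\hd$-norm $s_k\|w\|/\sqrt n\le (s_k/n)\|\beta\|_{\Sigma_\hd^{-1}}$, which is the sharp rate. Lemma~\ref{lm:algebra} carries out this computation in general.

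\section{Main results}
\label{sec:main}

We keep the names that \citet{TB} gave to their assumptions.
\begin{description}
\item[\normalfont\Noncrit$(k,\gamma)$:] $\lambda>-\gamma\sum_{i>k}\lambda_i$.
\item[\normalfont\Cond$(k,\delta,L)$:] $\Pbb\bigl\{A_k\succ0\text{ and }\mu_1(A_k)\le L\mu_n(A_k)\bigr\}\ge1-\delta$.
\end{description}
Given $b>0$, let $k^*=\min\{j:\rho_j>b\}$, with $\min\emptyset=\infty$. The rates are
\[
\overline B_k=\|\theta^*_\tl\|_{\Sigma_\tl}^2+\frac{s_k^2}{n^2}\|\theta^*_\hd\|_{\Sigma_\hd^{-1}}^2,
\qquad
\overline V_k=\frac kn+\frac{n}{s_k^2}\sum_{i>k}\lambda_i^2 .
\]

\begin{theorem}[{\citealp[Theorem 1]{TB}}]
\label{th:upper}
For $b>0$, $\gamma\in[0,1)$ and $L>0$ there are constants $c,c',L'$, depending only on $\sigma_x,b,\gamma,L$, with the following property. Let \Noncrit$(\bar k,\gamma)$ and \Cond$(\bar k,\delta,L)$ hold, where $\bar k<n/c$ and $\delta<1-ce^{-n/c}$, and put $k=\min(\bar k,k^*)$. Then
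\[
\Pbb\bigl\{B\le c\overline B_k\ \text{ and }\ V\le c\overline V_k\bigr\}\ge1-\delta-ce^{-n/c}.
\]
In addition, $\rho_k\ge1/c$, and both \Noncrit$(k,\gamma)$ and \Cond$(k,\delta+c'e^{-n/c'},L')$ hold.
\end{theorem}

\begin{proof}
We combine Lemma~\ref{lm:spectrum} and Theorem~\ref{th:general} below. Call their constants $c'$ and $c''$, and let $c\ge c'+c''$. Since $k\le\bar k$, \Noncrit$(k,\gamma)$ holds, and so $\lambda_-\le s_k/(1-\gamma)$. By Lemma~\ref{lm:spectrum}, with probability at least $1-\delta-c'e^{-n/c'}>0$,
\[
\mu_n(A_k)\ge s_k/c',\qquad \mu_1(A_k)\le c's_k,\qquad n\lambda_{k+1}\le c's_k .
\]
The first two inequalities give \Cond{} with $L'=(c')^2$. The third is not random, so $\rho_k\ge1/c'$.

Intersect this event with that of Theorem~\ref{th:general}. The first bracket in~\eqref{eq:bias} is at most a constant times $s_k/n$, and the second is at most $c'(n/s_k)\overline B_k$. The right side of~\eqref{eq:variance} is at most $8(c')^2\overline V_k$. It remains to enlarge $c$.
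\end{proof}

The lower bound on the bias uses two more assumptions from the same paper.
\begin{description}
\item[\normalfont\Exch:] The law of a row of $Z$ is invariant under permutations of its coordinates.
\item[\normalfont\Prior$(\bar\theta)$:] $\theta_i^*=\pm\bar\theta_i$, with uniform signs independent of each other and of $X$.
\end{description}
Note that $\overline B_k$ does not depend on the signs.

\begin{theorem}
\label{th:lower}
For $b>a>0$, $\gamma\in[0,1)$ and $L>0$ there is a constant $c$, depending only on $\sigma_x,a,b,\gamma,L$, with the following property. Let $k\le k^*$ satisfy $\rho_k>a$ and \Noncrit$(k,\gamma)$.
\begin{enumerate}
\item If $k<n/c$, then $V\ge\overline V_k/c$ with probability at least $1-ce^{-n/c}$.
\item If $k\ge1$, and \Cond$(k,\delta,L)$, \Exch{} and \Prior$(\bar\theta)$ hold, then $\E_{\theta^*}B\ge\overline B_k/c$ with probability at least $1-2\delta-ce^{-n/c}$.
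\end{enumerate}
\end{theorem}

This is Theorem~2 of \citet{TB}, without the independence of coordinates that they assume in the first part.\footnote{We read their statement as their proof requires. The exponent printed there as $-c/n$ is $-n/c$ in the lemmas it rests on, and $k<n/c$ is a hypothesis of their Lemma~7, which gives the first part.} In particular, the variance bound of Theorem~\ref{th:upper} is sharp under its own assumptions. The proof is in Section~\ref{sec:lower}.

\section{Effective ranks and the spectrum of $A_k$}
\label{sec:spectrum}

The next lemma contains all the probability needed for the upper bounds. It is a standard consequence of Bernstein's inequality, proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration]
\label{lm:conc}
There is $c_0\ge1$, depending only on $\sigma_x$, such that:
\begin{enumerate}
\item[(a)] For a fixed matrix $W$ with $p$ rows and $\eta\in(0,1]$, with probability at least $1-2e^{-\eta^2n/c_0}$,
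\[
\bigl|\,\|XW\|_F^2-n\tr(W^\top\Sigma W)\bigr|\le\eta\, n\tr(W^\top\Sigma W).
\]
\item[(b)] For a fixed set $J$ of at most $1+n/c_0$ indices, with probability at least $1-18e^{-n/c_0}$ the matrix $Z_J=(z_j)_{j\in J}$ satisfies $\frac n2I\preceq Z_J^\top Z_J\preceq2nI$.
\end{enumerate}
\end{lemma}

Assumption \Noncrit$(j,\gamma)$ says that $s_j>(1-\gamma)\sum_{i>j}\lambda_i$. Considering the two signs of $\lambda$, we get
\begin{equation}
\label{eq:noncrit}
\max\Bigl(|\lambda|,\ \sum_{i>j}\lambda_i\Bigr)\le\frac{s_j}{1-\gamma}.
\end{equation}
As in \citet{TB}, the trace now locates the spectrum of $A_j$. Apply Lemma~\ref{lm:conc}(a) to $X_{j:\infty}$ with $\eta=(1-\gamma)/2$. On the resulting event, \eqref{eq:noncrit} shows that the average eigenvalue $\lambda+\|X_{j:\infty}\|_F^2/n$ of $A_j$ lies in $[s_j/2,\,3s_j/2]$. So \Noncrit$(j,\gamma)$ and \Cond$(j,\delta,L)$ imply
\begin{equation}
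\label{eq:located}
\Pbb\Bigl\{\frac{s_j}{2L}I_n\preceq A_j\preceq2Ls_jI_n\Bigr\}\ge1-\delta-2e^{-(1-\gamma)^2n/(4c_0)} .
\end{equation}

\begin{lemma}[From $\bar k$ to $k$]
\label{lm:spectrum}
There is a constant $c$, depending only on $\sigma_x,b,\gamma,L$, with the following property. Let \Noncrit$(\bar k,\gamma)$ and \Cond$(\bar k,\delta,L)$ hold with $\bar k<n/c$, and put $k=\min(\bar k,k^*)$. Then, with probability at least $1-\delta-ce^{-n/c}$,
\[
c^{-1}s_kI_n\preceq A_k\preceq cs_kI_n\qquad\text{and}\qquad n\lambda_{k+1}\le cs_k .
\]
\end{lemma}

\begin{proof}
Take $c\ge\max(c_0,2/b)$. We work on the event in~\eqref{eq:located} for $j=\bar k$, intersected with that of Lemma~\ref{lm:conc}(b) for $J=\{1,\dots,\bar k+1\}$.

If $k=\bar k$, only the last inequality is missing. As \citet{TB} observed, it follows from $\lambda_{k+1}z_{k+1}z_{k+1}^\top\preceq A_k-\lambda I_n$:
\[
\frac n2\lambda_{k+1}\le\lambda_{k+1}\|z_{k+1}\|^2\le\mu_1(A_k)+|\lambda|\le\Bigl(2L+\frac1{1-\gamma}\Bigr)s_k .
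\]

If $k=k^*<\bar k$, then $n\lambda_{k+1}<s_k/b$ by the definition of $k^*$. Hence
\[
0\le s_k-s_{\bar k}\le\bar k\lambda_{k+1}\le\frac{s_k}2,
\qquad
0\preceq A_k-A_{\bar k}\preceq\lambda_{k+1}Z_JZ_J^\top\preceq\frac{2s_k}{b}I_n .
\]
Thus the spectrum of $A_k$ lies in $[s_k/(4L),\,(2L+2/b)s_k]$. In both cases the claim follows by enlarging $c$.
\end{proof}

\section{Proofs of the bounds}

\subsection{Upper bound}
\label{sec:upper}

The following bound assumes neither \Noncrit{} nor \Cond{}. It implies Theorem~5 of \citet{TB}, as we check in Section~\ref{sec:comparison}.

\begin{theorem}
\label{th:general}
There is a constant $c$, depending only on $\sigma_x$, such that for each $k<n/c$ the following holds with probability at least $1-ce^{-n/c}$. If $m:=\mu_n(A_k)$ is positive and $M:=\mu_1(A_k)$, then
\begin{align}
B&\le2\|\theta^*_\tl\|_{\Sigma_\tl}^2+32\left[\frac Mn+\lambda_{k+1}\Bigl(1+\frac{\lambda_-}m\Bigr)\right]\left[\frac Mn\|\theta^*_\hd\|_{\Sigma_\hd^{-1}}^2+\frac nm\|\theta^*_\tl\|_{\Sigma_\tl}^2\right],\label{eq:bias}\\
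V&\le\frac{8M}{m}\cdot\frac kn+\frac{2n}{m^2}\sum_{i>k}\lambda_i^2 .\label{eq:variance}
\end{align}
\end{theorem}

Its algebraic part is the following deterministic lemma.

\begin{lemma}[Contraction of the dual coefficients]
\label{lm:algebra}
Suppose that $0\prec mI_n\preceq A_k\preceq MI_n$ and $Z_\hd^\top Z_\hd\succeq\frac n2I_k$. For $\beta\in\R^k$ and $\xi\in\R^n$, put
\[
y=X_\hd\beta+\xi,\qquad R=\sqrt{\frac{2M}n}\,\|\beta\|_{\Sigma_\hd^{-1}}+\frac{\|\xi\|}{\sqrt m}.
\]
Then
\[
\|\hat\theta(y)_\hd-\beta\|_{\Sigma_\hd}^2\le\frac{8M}nR^2,
\qquad
\|\hat\theta(y)_\tl\|_{\Sigma_\tl}^2\le\lambda_{k+1}\Bigl(1+\frac{\lambda_-}m\Bigr)R^2 .
\]
\end{lemma}

\begin{proof}
The vector $u=Z_\hd(Z_\hd^\top Z_\hd)^{-1}\Sigma_\hd^{-1/2}\beta$ satisfies $X_\hd^\top u=\beta$ and $\|u\|^2\le\frac2n\|\beta\|_{\Sigma_\hd^{-1}}^2$. In particular $y=(A-A_k)u+\xi$. With $w=A^{-1}y$ and $S=A_k^{1/2}A^{-1}A_k^{1/2}$, this gives
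\begin{equation}
\label{eq:contraction}
A_k^{1/2}w=(I_n-S)\,A_k^{1/2}u+S\,A_k^{-1/2}\xi .
\end{equation}
Since $A\succeq A_k\succ0$, we have $0\preceq S\preceq I_n$. Both $S$ and $I_n-S$ are therefore contractions, and
\[
\|w\|_{A_k}\le\sqrt M\|u\|+\|\xi\|/\sqrt m\le R .
\]
Now use~\eqref{eq:system}. For the head,
\[
\sqrt{n/2}\;\|\hat\theta(y)_\hd-\beta\|_{\Sigma_\hd}\le\|\xi-A_kw\|\le\sqrt m\,R+\sqrt M\,R\le2\sqrt M\,R .
\]
For the tail, $X_\tl X_\tl^\top=A_k-\lambda I_n\preceq(1+\lambda_-/m)A_k$, so
\[
\|X_\tl^\top w\|_{\Sigma_\tl}^2\le\lambda_{k+1}\|X_\tl^\top w\|^2\le\lambda_{k+1}(1+\lambda_-/m)R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take $c=\max(c_0,22)$. By Lemma~\ref{lm:conc}, with probability at least $1-22e^{-n/c_0}$,
\[
Z_\hd^\top Z_\hd\succeq\frac n2I_k,\qquad
\|X_\tl\theta^*_\tl\|^2\le2n\|\theta^*_\tl\|_{\Sigma_\tl}^2,\qquad
\|X_\tl\Sigma_\tl^{1/2}\|_F^2\le2n\sum_{i>k}\lambda_i^2 .
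\]

For the bias, apply Lemma~\ref{lm:algebra} with $\beta=\theta^*_\hd$ and $\xi=X_\tl\theta^*_\tl$. Then $y=X\theta^*$, and $R^2$ is at most four times the second bracket in~\eqref{eq:bias}. So~\eqref{eq:bias} follows from
\[
B\le\|\hat\theta(y)_\hd-\theta^*_\hd\|_{\Sigma_\hd}^2+2\|\hat\theta(y)_\tl\|_{\Sigma_\tl}^2+2\|\theta^*_\tl\|_{\Sigma_\tl}^2 .
\]

For the variance, apply the lemma with $\beta=0$ and arbitrary $\xi$. It says that $\Sigma_\hd^{1/2}X_\hd^\top A^{-1}$ has squared operator norm at most $8M/(mn)$. This matrix has $k$ rows, so it contributes at most $8Mk/(mn)$ to $V$. Since $A\succeq mI_n$, the other rows of $\Sigma^{1/2}X^\top A^{-1}$ contribute at most $m^{-2}\|X_\tl\Sigma_\tl^{1/2}\|_F^2$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

The reduction to single coordinates below is from \citet{BLLT}, and the treatment of the bias is a condensed form of that in \citet{TB}. The change is in the variance, where a dual certificate replaces the leave-one-column-out identity and the independence that goes with it.

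\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $C$ denote constants depending only on $\sigma_x,a,b,\gamma,L$, and put $\tau=s_k/n$. For $i>k$ we have $\lambda_i\le\tau/a$. For $i\le k$, the inequality $\rho_{k-1}\le b$ gives $\tau\le s_{k-1}/n\le b\lambda_i$. Comparing term by term,
\begin{equation}
\label{eq:sums}
\overline V_k\le C\sum_i\frac{\lambda_i^2}{n(\lambda_i+\tau)^2},\qquad
\overline B_k\le C\sum_i\frac{\lambda_i(\theta^*_i)^2\tau^2}{(\lambda_i+\tau)^2}.
\end{equation}
It is enough to treat each $i$ separately. Indeed, let $Y_i\ge0$ be random variables and $t_i\ge0$ numbers with $\Pbb\{Y_i<t_i\}\le q$. Markov's inequality for $\sum_it_i\mathbf 1\{Y_i<t_i\}$ gives
\begin{equation}
\label{eq:markov}
\Pbb\Bigl\{\sum_iY_i\ge\frac12\sum_it_i\Bigr\}\ge1-2q .
\end{equation}
When $A$ is singular, the summands below are understood to be infinite.

\emph{Variance.} We have $V=\sum_i\lambda_i^2\|A^{-1}z_i\|^2$. Fix $i$ and let $J=\{1,\dots,k\}\cup\{i\}$. On the event of Lemma~\ref{lm:conc}(b), $\|z_i\|^2\le2n$. Moreover, the column $u$ of $Z_J(Z_J^\top Z_J)^{-1}$ indexed by $i$ satisfies $\|u\|^2\le2/n$ and $\langle u,z_j\rangle=\mathbf 1\{j=i\}$ for $j\in J$. Hence $Au=A_ku+\mathbf 1\{i\le k\}\lambda_iz_i$, and
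\[
1=\langle Au,A^{-1}z_i\rangle\le\sqrt{2n}\,\bigl(\|A_k\|/n+\lambda_i\bigr)\,\|A^{-1}z_i\| .
\]
Lemma~\ref{lm:norm}, \eqref{eq:noncrit} and $\rho_k>a$ give $\|A_k\|\le Cn\tau$ with probability at least $1-e^{-n}$. So
\[
\|A^{-1}z_i\|^2\ge\frac1{Cn(\lambda_i+\tau)^2}
\]
with probability at least $1-19e^{-n/c_0}$. Apply~\eqref{eq:markov} and~\eqref{eq:sums}.

\emph{Bias.} Let $P=I_p-X^\top A^{-1}X$. Averaging over the signs,
\[
\E_{\theta^*}B=\sum_i\bar\theta_i^2\|Pe_i\|_\Sigma^2\ge\sum_i\lambda_i\bar\theta_i^2\bigl(1-\lambda_iz_i^\top A^{-1}z_i\bigr)^2 .
\]
If $i\le k$, then $A-\lambda_iz_iz_i^\top\succeq A_k$. If $i>k$, then $A-\lambda_iz_iz_i^\top\succeq A_k-\lambda_iz_iz_i^\top+\lambda_iz_1z_1^\top$, and the right side has the law of $A_k$ by \Exch{}. Put $m=s_k/(2L)$. In either case, \eqref{eq:located} and Lemma~\ref{lm:conc}(a) show that $A\succeq mI_n+\lambda_iz_iz_i^\top$ and $\|z_i\|^2\le2n$ with probability at least $1-\delta-Ce^{-n/C}$. Since $z_i$ is an eigenvector of $mI_n+\lambda_iz_iz_i^\top$, on this event
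\[
1-\lambda_iz_i^\top A^{-1}z_i\ge\frac{m}{m+\lambda_i\|z_i\|^2}\ge\frac{\tau}{\tau+4L\lambda_i}.
\]
Apply~\eqref{eq:markov} and~\eqref{eq:sums} again.
\end{proof}

\section{Comparison to other works}
\label{sec:comparison}

We first compare the general bounds. Put $\kappa=M/m\ge1$ and $\omega=1+\lambda_-/m$. In this notation, Theorem~5 of \citet{TB} states, under the hypotheses of Theorem~\ref{th:general}, that
\begin{align*}
B/c&\le\|\theta^*_\tl\|_{\Sigma_\tl}^2\Bigl(1+\kappa^2+\frac{n\lambda_{k+1}\omega}m\Bigr)+\|\theta^*_\hd\|_{\Sigma_\hd^{-1}}^2\Bigl(\frac{M^2}{n^2}+\kappa\,\frac{M\lambda_{k+1}\omega}n\Bigr),\\
V/c&\le\kappa^2\,\frac kn+\frac n{m^2}\sum_{i>k}\lambda_i^2 .
\end{align*}
Multiplying out \eqref{eq:bias} and~\eqref{eq:variance} gives the same bounds with one power of $\kappa$ less in each of the three places where it appears.

The algebraic part of their proof (their Appendices F--H) eliminates the tail to get an equation for $\hat\theta_\hd$ with matrix $I_k+X_\hd^\top A_k^{-1}X_\hd$. It then bounds four errors separately: bias and variance, in the head and in the tail. The tail bias is split into three more terms, one of which needs the Woodbury formula. Here the single identity~\eqref{eq:contraction} replaces the reduced equation, the Woodbury computation and the separate arguments for head bias, head variance and tail bias.

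In the probabilistic part (their Appendices C and D), they pass from $\bar k$ to $k^*$ by bounding the norm of the entire tail Gram matrix. This takes a dyadic decomposition of the spectrum and a decoupling argument. Here that step is one display in the proof of Lemma~\ref{lm:spectrum}, and it uses only the low-dimensional covariance estimate that the head requires anyway.

The deterministic theorems of \citet{MKDM} also assume two-sided bounds on $A_k$, and compare the estimator with its counterpart in the ideal case of Section~\ref{sec:story}. They take $\theta^*_\tl=0$, require $\frac{M-m}{M+m}+\frac2n\|Z_\hd^\top Z_\hd-nI_k\|$ to be bounded away from $1$ from below, and bound the bias in terms of $\|\theta^*\|$. As stated, they do not give Theorem~\ref{th:upper}. Our proof has no perturbation step and needs no such smallness condition.

\citet{LS} and \citet{GLS} view the head as a ridge estimator whose penalty is induced by the tail, and use Dvoretzky--Milman and restricted isomorphy estimates. \citet{BS} and \citet{CLKB} build on the inequalities of \citet{TB}. These four papers cover heavy-tailed or kernel features, which we do not consider, but they are set up for $\lambda\ge0$.

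\section{Conclusions}
\label{sec:conclusions}

The upper bounds of \citet{TB} follow from the inequality $A\succeq A_k$, once the head of the signal is written as a combination of the heads of the data points. The same kind of combination gives the matching lower bound on the variance without independence. In the upper bounds, sub-Gaussianity enters only through Lemma~\ref{lm:conc}, so extending them to another class of distributions requires replacing only that lemma. The lower bound on the bias still uses exchangeability and random signs, and we have not tried to remove these assumptions here.

\appendix
\section{Concentration inequalities}

We use two textbook facts \citep[Sections 2.7, 2.8, 4.2 and 4.4]{Vershynin}.

\emph{Bernstein's inequality.} If $Y_1,\dots,Y_n$ are i.i.d.\ and $\E e^{|Y_1|/K}\le2$, then for an absolute constant $C$ and all $\eta>0$,
\[
\Pbb\Bigl\{\Bigl|\frac1n\sum_jY_j-\E Y_1\Bigr|>\eta\Bigr\}\le2\exp\Bigl(-\frac nC\min\Bigl(\frac{\eta^2}{K^2},\frac\eta K\Bigr)\Bigr).
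\]

\emph{Nets.} There is a set $\mathcal N_d$ of at most $9^d$ unit vectors in $\R^d$ such that $\|Q\|\le2\max_{v\in\mathcal N_d}|v^\top Qv|$ for every symmetric $d\times d$ matrix $Q$.

\subsection{Proof of Lemma~\ref{lm:conc}}
\label{app:conc}

(a) We may assume that $\tr(W^\top\Sigma W)=1$. For a row $z$ of $Z$, the variable $Y=\|W^\top\Sigma^{1/2}z\|^2$ is then a convex combination of variables $\langle z,v\rangle^2$ with $\|v\|=1$. So $\E Y=1$, and $\E e^{Y/\sigma_x^2}\le2$ by convexity. Since $\|XW\|_F^2$ is a sum of $n$ independent copies of $Y$, Bernstein's inequality proves (a) with a constant $c_1\ge1$ that depends only on $\sigma_x$.

(b) Apply (a) with $\eta=1/4$ to $Z_Jv$ for each $v\in\mathcal N_{|J|}$. Outside an event of probability at most $2\cdot9^{|J|}e^{-n/(16c_1)}$, we get $\|Z_J^\top Z_J-nI\|\le n/2$. With $c_0=100c_1$ and $|J|\le1+n/c_0$, this probability is at most $18e^{-n/c_0}$. \qed

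\subsection{The norm of the tail}
\label{app:norm}

The following known estimate is used only for the lower bound on the variance.

\begin{lemma}
\label{lm:norm}
For an absolute constant $C$, with probability at least $1-e^{-n}$,
\[
\|X_\tl X_\tl^\top\|\le C\sigma_x^2\Bigl(\sum_{i>k}\lambda_i+n\lambda_{k+1}\Bigr).
\]
\end{lemma}

\begin{proof}
We use the inequality of \citet{HKZ}: if $\E e^{\langle h,g\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$, then for $Q\succeq0$ and $t>0$,
\[
\Pbb\Bigl\{g^\top Qg>\sigma^2\Bigl(\tr Q+2\sqrt{t\tr(Q^2)}+2t\|Q\|\Bigr)\Bigr\}\le e^{-t}.
\]
The threshold is at most $\sigma^2(2\tr Q+3t\|Q\|)$. The rows of $Z$ are independent, centered and sub-Gaussian. So for a unit vector $v\in\R^n$, the vector $g=Z_\tl^\top v$ satisfies the hypothesis with $\sigma$ an absolute multiple of $\sigma_x$ \citep[Proposition 2.5.2]{Vershynin}. Take $Q=\Sigma_\tl$, so that $g^\top Qg=v^\top X_\tl X_\tl^\top v$, and $t=4n$. A union bound over $v\in\mathcal N_n$ finishes the proof, since $9^ne^{-4n}\le e^{-n}$.
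\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2020)]{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression.
\emph{Proceedings of the National Academy of Sciences}, 117(48):30063--30070, 2020.

\bibitem[Bartlett et~al.(2021)]{BMR}
P.~L. Bartlett, A.~Montanari and A.~Rakhlin.
Deep learning: a statistical viewpoint.
\emph{Acta Numerica}, 30:87--201, 2021.

\bibitem[Barzilai and Shamir(2023)]{BS}
D.~Barzilai and O.~Shamir.
Generalization in kernel regression under realistic assumptions.
arXiv:2312.15995, 2023.

\bibitem[Barzilai and Shamir(2026)]{BS26}
D.~Barzilai and O.~Shamir.
Benign overfitting for general norms and distributions.
arXiv:2609.33675, 2026.

\bibitem[Cheng et~al.(2024)]{CLKB}
T.~S. Cheng, A.~Lucchi, A.~Kratsios and D.~Belius.
A comprehensive analysis on the learning curve in kernel ridge regression.
arXiv:2410.17796, 2024.

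\bibitem[Engl et~al.(1996)]{EHN}
H.~W. Engl, M.~Hanke and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem[Fuchs(2004)]{Fuchs}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
\emph{IEEE Transactions on Information Theory}, 50(6):1341--1344, 2004.

\bibitem[Gavrilopoulos et~al.(2024)]{GLS}
G.~Gavrilopoulos, G.~Lecu\'e and Z.~Shang.
A geometrical analysis of kernel ridge regression and its applications.
arXiv:2404.07709, 2024.

\bibitem[Hsu et~al.(2012)]{HKZ}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Kim et~al.(2026)]{Kim}
J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee and J.~Wu.
Principal component regression dominates all monotone spectral filters for linear regression.
arXiv:2609.39440, 2026.

\bibitem[Lecu\'e and Shang(2022)]{LS}
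G.~Lecu\'e and Z.~Shang.
A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality.
arXiv:2203.05873, 2022.

\bibitem[McRae et~al.(2022)]{MKDM}
A.~D. McRae, S.~Karnik, M.~A. Davenport and V.~Muthukumar.
Harmless interpolation in regression and classification with structured features.
In \emph{AISTATS}, 2022. arXiv:2111.05198.

\bibitem[Tsigler and Bartlett(2023)]{TB}
A.~Tsigler and P.~L. Bartlett.
Benign overfitting in ridge regression.
\emph{Journal of Machine Learning Research}, 24(123):1--76, 2023. arXiv:2009.14286.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wu et~al.(2025)]{Wu}
J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee and B.~Yu.
Risk comparisons in linear regression: implicit regularization dominates explicit regularization.
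arXiv:2509.17251, 2025.

\end{thebibliography}
\end{document}
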